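# Correlation Clustering with Weak and Strong Signals: Tight Query Bounds without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate similarity models are expensive to evaluate, but a cheap model can often shortlist the pairs worth examining. Silwal et al. (2023) formalized this for correlation clustering with a free weak oracle that overestimates each neighborhood by a factor of at most $1+\gamma$. Their algorithm attains cost $3\,\mathrm{OPT}$ plus an additive error. We remove the additive error, reduce the factor to $1+\varepsilon$, and show that
$$\Theta\left(\frac{\gamma n}{\varepsilon}+\frac{\min\{\gamma,1\}\,n}{\varepsilon^2}\right)$$
strong queries are necessary and sufficient when $\varepsilon\le\min\{\gamma,1\}/24$ and $n$ is large. In polynomial time, we match any offline approximation ratio up to a factor $1+\varepsilon$ with $O(\gamma n/\varepsilon^2)$ queries. This currently gives a $(4/3+\varepsilon)$-approximation. Finally, a bounded ratio needs no strong queries when $\gamma<1/2$ and needs linearly many when $\gamma>1/2$.

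## 1 Introduction

When similarities come from a large model, the main cost of clustering is the number of pairs on which the model is run. *Correlation Clustering (CC)* is a natural setting in which to study this cost, since its input consists only of pairwise judgments. With pair queries alone, a purely multiplicative approximation requires $\Omega(n^2)$ queries (Bressan et al., 2019; García-Soriano et al., 2020).

Silwal et al. (2023) added a free weak signal, which returns a superset of each neighborhood that is at most $1+\gamma$ times too large. Their main theorem concerns the algorithm `KwikBucks`. On a graph with $m$ edges and for a parameter $t$, it makes
$$n+t+2\gamma tm/n+2\gamma t^2m/n^2$$
strong queries and has cost $3\,\mathrm{OPT}+O(n^2/t)$, both in expectation. This leaves open whether the additive error and the factor 3 are needed, and how the number of queries must depend on the quality of the weak signal.

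We answer these questions under the same assumption on the signal. Our contributions are:

- **A polynomial-time reduction.** Any offline $\alpha$-approximation yields a $(1+\varepsilon)\alpha$-approximation with $O(\gamma n/\varepsilon^2)$ strong queries. There is no additive error, no logarithmic factor and no dependence on $m$ (Theorem 2.1).
- **The optimal query complexity.** We give matching upper and lower bounds, jointly in $n$, $\gamma$ and $\varepsilon$, for a $(1+\varepsilon)$-approximation with unrestricted computation (Theorem 3.1).
- **A threshold at $\gamma=1/2$.** Below it, the weak signal alone gives a constant ratio. Above it, every finite ratio needs linearly many strong queries (Theorem 3.2).

### 1.1 Related Work

**Correlation clustering** was introduced by Bansal et al. (2004), and the pivot algorithm of Ailon et al. (2008) is a 3-approximation. The cluster LP led to the ratios $1.485+\varepsilon$ (Cao et al., 2024) and $1.3865+\varepsilon$ (García-Soriano & Schohn, 2026). A recent preprint of Azizeddin & Kipouridis (2027) reaches $4/3-10^{-63}$. Our reduction can use any of these as a black box.

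**Clustering with few pair queries** has mostly been studied without a weak signal. There, $Q$ queries give cost $3\,\mathrm{OPT}+O(n^3/Q)$, and the additive term is optimal (Bonchi et al., 2013; Bressan et al., 2019; García-Soriano et al., 2020). Cost $\mathrm{OPT}+\varepsilon n^2$ takes $\Theta(n/\varepsilon^2)$ queries (Bressan et al., 2019; Garg et al., 2026). Our lower bounds adapt the hidden cliques and hidden biases of these works to a weak signal of prescribed quality. Bateni et al. (2024) study a different weak–strong model, for metric problems.

**Sublinear and streaming algorithms** supply the closest multiplicative guarantees. The streaming algorithm of Chakrabarty & Makarychev (2023) is easily simulated in our model, giving ratio $3+\varepsilon$ with $O((1+\gamma)n/\varepsilon)$ queries. We use it as a starting point. Given adjacency lists of the true graph, Assadi & Wang (2022) obtain a constant ratio with $O(n\log n)$ queries, and Cao et al. (2025) solve and round the cluster LP in time $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}n)$. Simulating these would inherit their logarithmic factors and their particular ratios.

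**Techniques** from several areas enter our proofs.

- Fixing near-cliques in advance is the idea of *preclustering*. Lemma A.1 is a version of the atom lemma of Cohen-Addad et al. (2023).
- Rebuilding an unweighted graph from a sketch in order to run an arbitrary offline algorithm is the *de-sparsification* of Assadi et al. (2025). We implement it with the cut-norm relaxation of Alon & Naor (2006).
- Our query-optimal algorithm uses regularized online learning with importance weights, as in adversarial bandits (Auer et al., 2002). Scale-dependent entropy weights appear in Bubeck et al. (2017). Letting the current solution guide the sampling of pairs appears in Ailon et al. (2011).

### 1.2 Preliminaries and Notation

The input is a graph $G=(V,E)$ on $n$ vertices whose edges are the similar pairs. We write $\Gamma(v)$ for the neighborhood of $v$, $\Gamma[v]=\Gamma(v)\cup\{v\}$, and $d(v)=|\Gamma(v)|$. A *clustering* $C$ is a partition of $V$, and $C(v)$ is the cluster containing $v$. We identify $C$ with the set of pairs it places together.

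**Definition 1.1** (Correlation Clustering). *The cost of $C$ is $\mathrm{cost}_G(C)=|E\triangle C|$, and $\mathrm{OPT}$ is the minimum cost. Pairs in $E\triangle C$ are called disagreements.*

**Definition 1.2** (Strong Oracle). *A strong query on a pair $e$ reveals whether $e\in E$.*

As in Silwal et al. (2023), costs and query counts are expectations over the algorithm's randomness. Throughout, $\varepsilon\in(0,1]$, $g=1+\gamma$ and $\bar\gamma=\min\{\gamma,1\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Theoretical Model and a Polynomial-Time Algorithm

We use the weak signal of Silwal et al. (2023).

**Assumption 2.1.** *For each $v$, a free query returns a set $\mathcal O_W^\gamma(v)\supseteq\Gamma(v)$ of size at most $(1+\gamma)d(v)$.*

Our algorithms take $\gamma$ as input; Remark A.4 treats unknown $\gamma$. Let $H$ be the set of pairs whose endpoints each appear in the other's weak set. Then $E\subseteq H$ and $d_H(v)\le g\,d(v)$. Let $W[v]$ be the closed neighborhood of $v$ in $H$.

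Sampling pairs of $H$ uniformly estimates costs up to a small fraction of $m$, which may be far larger than $\mathrm{OPT}$. We therefore first freeze the vertices whose placement is clear, leaving a set $U$ of total degree $O(\mathrm{OPT})$.

Formally, `Freeze` returns $U$ and a clustering $K_0$ in which the vertices of $U$ are singletons. These define a *residual instance* $G'$ by
$$F=\{e\in H:e\cap U\ne\emptyset\},\qquad E'=E\cap F,\qquad G'=(V,K_0\cup E').$$
Only the pairs in $F$ are unknown in $G'$, and $F\cap K_0=\emptyset$. With $\nu=\sum_{v\in U}d(v)$, we have
$$|F|\le g\nu,\qquad |E'|\le\nu,\qquad |F\setminus E'|\le\gamma\nu. \tag{1}$$

**Algorithm 1** `Freeze`

*If $\gamma\le1/100$:*

1. For each vertex $p$, let $A_p=\{u\in W[p]:|W[u]\triangle W[p]|\le|W[p]|/25\}$.
2. Let $U=\{p:|A_p|<\frac{24}{25}|W[p]|\}$.
3. Place $p,q\notin U$ together in $K_0$ exactly when $A_p\cap A_q\ne\emptyset$.

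*If $\gamma>1/100$:*

4. Compute a clustering $K$ with the algorithm of Chakrabarty & Makarychev (2023), keeping two neighbors per vertex. Write $k_v=|K(v)|$ and $\delta_v=|\Gamma[v]\triangle K(v)|$.
5. Mark each $v$ with $d_H(v)>2gk_v$.
6. For every other $v$, query each pair from $v$ to $K(v)\cup W[v]$ independently with probability $\min\{1,1/(\varepsilon k_v)\}$. Mark $v$ if the resulting unbiased estimate of $\delta_v$ is at least $k_v/40$.
7. Let $U$ consist of the marked vertices and all clusters of $K$ of which at least a $1/40$ fraction is marked. Obtain $K_0$ from $K$ by making the vertices of $U$ singletons.

Next, `Surrogate` builds a fully known graph $\bar G$ on which every clustering has nearly the same cost as on $G'$. When the weak signal is accurate, it estimates the false edges, because they have smaller variance. We identify sets of pairs with their indicator vectors. For a vector $M$ indexed by pairs, let $\|M\|_*$ be the maximum of $\sum_{u\ne v}M_{uv}\langle x_u,y_v\rangle$ over unit vectors $x_u,y_v$.

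**Algorithm 2** `Surrogate`

1. If $\gamma\le\min\{\varepsilon,1/100\}$, return $(V,K_0\cup F)$.
2. Let $T=\gamma n/\varepsilon^2+gn/\varepsilon$. If $|F|\le T$, query all of $F$ and return $G'$.
3. Let $Y$ denote $E'$ if $\gamma\ge1$, and $F\setminus E'$ otherwise. Query each pair of $F$ independently with probability $q=T/|F|$. Let $\hat Y$ equal $1/q$ on the sampled pairs of $Y$ and $0$ elsewhere.
4. Find $\tilde Y\in[0,1]^F$ minimizing $\|\tilde Y-\hat Y\|_*$ up to an additive 1. Form $\bar Y$ by including each $e$ independently with probability $\tilde Y_e$.
5. Return $(V,K_0\cup\bar Y)$ if $\gamma\ge1$, and $(V,K_0\cup(F\setminus\bar Y))$ otherwise.

**Theorem 2.1.** *Let $\mathcal A$ be an offline CC algorithm with expected ratio $\alpha$. Under Assumption 2.1, one can find a clustering of expected cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}$ using $O(\gamma n/\varepsilon^2)$ strong queries, polynomial time, and one call to $\mathcal A$ on an $n$-vertex graph. For an absolute constant $c_0>0$, no strong query is made when $\gamma\le c_0\varepsilon$.*

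*Proof Sketch.* Optimal clusterings keep near-cliques intact, so freezing loses only $O(\varepsilon)\mathrm{OPT}$. The degrees of the unfrozen vertices can be charged to disagreements. A cut-norm bound then shows that $\bar G$ preserves all costs on $G'$ up to $O(\varepsilon\nu)$, and we run $\mathcal A$ on $\bar G$. Appendix A gives the full proof. $\square$

Theorem 1.3 of Azizeddin & Kipouridis (2027) gives expected ratio $4/3-10^{-63}$ in expected polynomial time. Using it as $\mathcal A$ gives the following.

**Corollary 2.2.** *Expected cost $(4/3+\varepsilon)\mathrm{OPT}$ is achievable in expected polynomial time with $O(\gamma n/\varepsilon^2)$ strong queries.*

For fixed $\varepsilon$, this improves on `KwikBucks` wherever its guarantee is nontrivial. If $m\le n^2/t$, singletons already meet that guarantee with no queries. If $m>n^2/t$, its query bound exceeds $2\gamma n$, so ours is at most a constant factor larger, and ours is asymptotically smaller when $m\gg n^2/t$.

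## 3 The Query-Optimal Algorithm

For large $\gamma$, uniform sampling spends most queries on non-edges. We instead maintain a distribution over clusterings and favor pairs that are likely to be placed together.

A direct analysis of this idea loses a logarithmic factor, because a vertex can choose among many small clusters. We avoid the loss by dividing clusters into levels by size. A vertex at level $j$ takes about $j$ bits to describe, while the number of pairs at level $j$ decays as $4^{-j}$. Each level can therefore have its own learning rate.

The algorithm works on the residual instance. If $F=\emptyset$, it returns $K_0$. Otherwise it runs `Prepare` and then `Learn`. Let $m'=|E'|$, and let $\Gamma'[v]$ be the closed neighborhood of $v$ in $G'$.

**Algorithm 3** `Prepare`

1. Query each pair of $F$ independently with probability $\min\{1,g/(\varepsilon|F|)\}$, obtaining an unbiased estimate $\hat m$ of $m'$. Set $B=|F|/g+2\hat m$ and $b=B/n$.
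2. If $b\le1/\varepsilon$, query all of $F$, output an optimal clustering of $G'$, and stop.
3. Give the vertices independent uniform ranks in $[0,1]$. Query all pairs of $F$ with an endpoint of rank at most $\theta=1/(\varepsilon b)$.
4. Let $L_v$ list the vertices of $\Gamma'[v]$ of rank at most $\theta$, in increasing rank. These lists are now known.

**Priors.** Let $J$ be the least positive integer with $4^J>b$. For $1\le j\le J$, define a distribution $\pi_j$ on sets of pairs by the following experiment, in which all choices are independent.

- Each vertex $v$ draws $r\ge0$ with probability $(1-2^{-j})2^{-jr}$.
- It then draws $r$ indices, each equal to $i\ge1$ with probability $1/(i(i+1))$.
- For each index $i\le|L_v|$, it points to the $i$-th vertex of $L_v$.

The outcome is the set of pairs lying in a common component of the undirected pointer graph.

**States.** A *state* $\omega$ is a clustering $C$ together with a partition $C=Z_1\cup\dots\cup Z_J$ of its pairs, such that
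$$|C\triangle K_0|\le3B,\qquad |Z_j\cap F|\le12B\,4^{-j},\qquad \pi_j(Z_j)>0\quad\text{for all }j.$$
For a distribution $\rho$ on states, let $\rho^j$ be the law of $Z_j$, and let $\langle\rho,f\rangle$ be the mean of $f$. Put
$$c(\omega)=\tfrac12|C\triangle K_0|,\qquad \beta_j=\frac{\varepsilon b}{j},\qquad R(\rho)=\sum_j\beta_j\,\mathrm{KL}(\rho^j\,\|\,\pi_j).$$

**Algorithm 4** `Learn`

If there is no state, output $K_0$. Otherwise let $T=\lceil2gn/\varepsilon+36n/\varepsilon^2\rceil$, and for $t=1,\dots,T$:

1. Let $\rho_t$ maximize $\Psi_t(\rho)=\langle\rho,\sum_{\tau<t}a_\tau-\frac tTc\rangle-R(\rho)$.
2. For $e\in F$, set
$$x_{ej}=\Pr_{\rho_t}[e\in Z_j],\qquad z_e=\sum_j3^jx_{ej},\qquad y_e=\frac1{2+z_e/\varepsilon},\qquad w_e=\varepsilon b\,y_e.$$
3. Select at most one pair, choosing $e\in F$ with probability $1/(Tw_e)$, and query it.
4. If the selected pair $e$ is an edge, set $a_t(\omega)=w_e\mathbf 1[e\in C]$. In all other cases set $a_t=0$.

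Output the clustering of a state drawn from $\frac1T\sum_t\rho_t$.

Let $Q(n,\gamma,\varepsilon)$ be the least worst-case expected number of strong queries that guarantees expected cost at most $(1+\varepsilon)\mathrm{OPT}$ under Assumption 2.1. Computation is unrestricted in this definition; CC is APX-hard even when $G$ is known (Charikar et al., 2005).

**Theorem 3.1.** *For all $n,\gamma,\varepsilon$,*
$$Q(n,\gamma,\varepsilon)=O\left(\gamma n/\varepsilon+\bar\gamma n/\varepsilon^2\right).$$
*If $\varepsilon\le\bar\gamma/24$ and $n$ is sufficiently large in terms of $\gamma$ and $\varepsilon$, this bound is tight up to an absolute constant.*

*Proof Sketch.* For $\gamma\le1$, use Theorem 2.1 with an exact solver. For $\gamma\ge1$, some near-optimal state has penalty $R=O(\varepsilon B)$ on average, and `Learn` competes with every state up to its penalty. The two lower bounds come from finding small hidden cliques and from choosing between two nearly equally good clusters. See Appendices B.1 and B.2. $\square$

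Our last theorem, proved in Appendix B.3, describes when strong queries are needed at all.

**Theorem 3.2.** *If $\gamma<1/2$, ratio $1+30/(1-2\gamma)$ is achievable with no strong queries and unrestricted computation. If $\gamma>1/2$, every algorithm with a finite expected ratio needs at least $\lfloor n/(4\lceil\gamma/(2\gamma-1)\rceil)\rfloor$ strong queries. For $\gamma\ge1$ and sufficiently large $n$, it needs $\Omega(\gamma n)$.*

In particular, for fixed $\varepsilon$ and $\gamma\ge1$, the query bound of Corollary 2.2 is optimal even among algorithms with arbitrarily large ratios.

## 4 Conclusion

A weak signal that bounds each neighborhood is enough to match offline correlation clustering with linearly many strong queries, and we have determined the optimal dependence on $\gamma$ and $\varepsilon$. Our bounds are not matched in the constant-factor window $c_0\varepsilon<\gamma<24\varepsilon$, for ratios above $25/24$ with $\gamma<1$, or for small $n$. We also do not know whether the polynomial-time reduction can attain the bound of Theorem 3.1 when $\gamma$ and $1/\varepsilon$ are both large. The results are theoretical, and we have not optimized constants.

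## A Omitted Proofs of Section 2

Fix an optimal clustering $C^*$ of $G$. Call a nonempty set $A$ an *atom* if $|\Gamma[v]\triangle A|<|A|/8$ for all $v\in A$.

**Lemma A.1.** *Each atom lies in one cluster of $C^*$ and forms more than half of it. Hence two atoms lie in the same cluster exactly when they intersect.*

*Proof.* Let $a=|A|$. Making $A$ a cluster of its own changes only pairs that meet $A$, and leaves fewer than $a^2/8$ disagreements among them. By optimality, $C^*$ also has fewer than $a^2/8$ disagreements meeting $A$. So some $u\in A$ has $|\Gamma[u]\triangle C^*(u)|<a/4$, and $S=C^*(u)$ satisfies $|S\triangle A|<3a/8$.

Every $v\in A$ now has $|\Gamma[v]\cap S|>a/2$ and $|\Gamma[v]\triangle S|<a/2$. If $v\notin S$, moving $v$ into $S$ would lower the cost. Thus $A\subseteq S$ and $|S|<11a/8$. $\square$

Let $\mathrm{OPT}'$ be the optimum of $G'$, and let $\kappa$ be the number of pairs on which $G$ and $G'$ differ. These are the pairs of $E\triangle K_0$ that avoid $U$. Checking each such pair gives
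$$\mathrm{cost}_{G'}(C^*)+\kappa=\mathrm{OPT}+2\,\bigl|\{e\in(E\triangle K_0)\cap(C^*\triangle K_0):e\cap U=\emptyset\}\bigr|. \tag{2}$$

**Lemma A.2.** *`Freeze` satisfies $\mathbb E\,\nu=O(\mathrm{OPT})$ and $\mathbb E[\mathrm{OPT}'+\kappa]\le(1+O(\varepsilon))\mathrm{OPT}$. It makes no strong queries if $\gamma\le1/100$, and $O(\gamma n/\varepsilon)$ otherwise.*

*Proof.* **Case $\gamma\le1/100$.** For $p\notin U$ and $u\in A_p$,
$$|\Gamma[u]\triangle A_p|\le\gamma|W[u]|+\tfrac2{25}|W[p]|\le0.091\,|W[p]|<|A_p|/8.$$
So $A_p$ is an atom containing $p$. By Lemma A.1, $K_0$ is well defined and agrees with $C^*$ on $V\setminus U$. Then (2) gives $\mathrm{OPT}'+\kappa\le\mathrm{OPT}$.

To bound $\nu$, let $\delta_v^*=|\Gamma[v]\triangle C^*(v)|$. Call $v$ *good* if $\delta_v^*\le|C^*(v)|/200$, and *bad* otherwise. Consider a cluster $S$ of $C^*$ of size $s$ with at most $s/200$ bad vertices. Each good $v\in S$ has
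$$|W[v]\triangle S|\le0.005s+0.01\cdot1.005s\le0.016s.$$
For a good $p\in S$ we thus have $|W[p]|/25\ge0.039s$, so $A_p$ contains every good vertex of $S\cap W[p]$. Hence $|W[p]\setminus A_p|\le0.021s$, and $p\notin U$.

So each vertex of $U$ is bad or lies in a cluster with more than a $1/200$ fraction of bad vertices. It follows that
$$\sum_{v\in U}|C^*(v)|\le200\sum_{v\text{ bad}}|C^*(v)|\le200^2\sum_v\delta_v^*.$$
Since $d(v)\le|C^*(v)|+\delta_v^*$ and $\sum_v\delta_v^*=2\,\mathrm{OPT}$, we get $\nu=O(\mathrm{OPT})$.

**Case $\gamma>1/100$.** Here $g=O(\gamma)$. We use the following result of Chakrabarty & Makarychev (2023, Theorem 1.1 and Section 2.1). Given the first $k\ge2$ elements of every $\Gamma[v]$ in a common uniformly random order, their polynomial-time algorithm has expected ratio $3+6/(k-1)$.

Take $k=2$. Scan the $H$-neighbors of each $v$ in this order until two true neighbors appear or the list ends. This takes at most $2(d_H(v)+1)/(d(v)+1)\le2g$ expected queries. Step 6 takes at most $3g/\varepsilon$ expected queries per vertex, which proves the query bound.

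Let $D=E\triangle K$, so $\mathbb E|D|\le9\,\mathrm{OPT}$, and condition on $K$. A vertex marked in Step 5 has $d(v)>2k_v$ and hence $\delta_v>k_v$. Together with Markov's inequality for Step 6, this gives $\Pr[v\text{ marked}]\le40\delta_v/k_v$ for every $v$. Therefore
$$\mathbb E\,\nu\le\sum_v\delta_v+40\sum_vk_v\Pr[v\text{ marked}]=O(|D|).$$

Call $v$ *heavy* if $\delta_v\ge k_v/20$. Call a cluster of $K$ *heavy* if at least a $1/20$ fraction of its vertices are heavy. The estimate in Step 6 has variance at most $\varepsilon k_v\delta_v$. By Chebyshev's inequality, a heavy vertex is unmarked with probability at most $4\varepsilon k_v/\delta_v\le80\varepsilon$. A heavy cluster is contained in $U$ unless more than half of its heavy vertices are unmarked, which has probability at most $160\varepsilon$.

In a non-heavy cluster of size $s$, the set $A$ of non-heavy vertices is an atom, since $|\Gamma[v]\triangle A|<s/10<|A|/8$ for $v\in A$. By Lemma A.1, $K$ and $C^*$ agree on the union of these atoms. So every pair of $C^*\triangle K$ has an endpoint that is heavy or lies in a heavy cluster, and the pair avoids $U$ with probability at most $160\varepsilon$. As $K_0$ agrees with $K$ on $V\setminus U$, the last term of (2) has expectation at most $320\varepsilon|D|$. Averaging over $K$ finishes the proof. $\square$

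**Lemma A.3.** *For a fixed residual instance, `Surrogate` runs in polynomial time and makes $O(\gamma n/\varepsilon^2)$ strong queries. Its error $\eta=\max_C|\mathrm{cost}_{\bar G}(C)-\mathrm{cost}_{G'}(C)|$ satisfies $\mathbb E\,\eta=O(\varepsilon\nu)$.*

*Proof.* If Step 1 returns, then $\eta\le\gamma\nu\le\varepsilon\nu$ by (1). Otherwise $\gamma>\varepsilon/100$, so $T=O(\gamma n/\varepsilon^2)$. If Step 2 returns, then $\eta=0$. Assume from now on that $|F|>T$.

Define $\|M\|=\max_{x,y\in\{\pm1\}^V}\sum_{u\ne v}M_{uv}x_uy_v$. Grothendieck's inequality gives $\|M\|\le\|M\|_*\le2\|M\|$ (see Alon & Naor, 2006). The norm $\|\cdot\|_*$ is the value of a semidefinite program, so the convex minimization in Step 4 takes polynomial time.

Give the clusters of any clustering $C$ independent random signs, and let $x_v=y_v$ be the sign of $C(v)$. Taking expectations shows that $|\sum_{e\in C}M_e|\le\|M\|/2$. This also applies to the clustering with one cluster. If two graphs have adjacency difference $M$, their costs on $C$ differ by $\sum_eM_e-2\sum_{e\in C}M_e$. Hence
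$$\eta\le\tfrac32\|\bar Y-Y\|.$$

Suppose $M$ has independent mean-zero entries of magnitude at most $w$ and total variance at most $\sigma^2$. Bernstein's inequality and a union bound over the $4^n$ choices of $(x,y)$ give
$$\mathbb E\|M\|=O(\sqrt{n\sigma^2}+nw). \tag{3}$$
Let $\xi=\sqrt{n|Y|/q}+n/q$, and note that $\xi\ge n$. By (3), $\mathbb E\|\hat Y-Y\|=O(\xi)$. Since $Y$ is feasible in Step 4,
$$\Delta:=\|\tilde Y-Y\|\le3\|\hat Y-Y\|+1.$$
The rounding has total variance at most $\sum_e\tilde Y_e\le|Y|+\Delta$. Given $\tilde Y$, inequality (3) therefore bounds $\mathbb E\|\bar Y-\tilde Y\|$ by $O(\sqrt{n(|Y|+\Delta)}+n)=O(\xi+\Delta)$. Thus $\mathbb E\,\eta=O(\xi)$.

Finally, (1) gives $|F||Y|\le g\bar\gamma\nu^2\le2\gamma\nu^2$. So $n|Y|/q\le2\varepsilon^2\nu^2$ and $n/q\le\varepsilon\nu$, whence $\xi\le3\varepsilon\nu$. $\square$

*Proof of Theorem 2.1.* Run `Freeze`, then `Surrogate`, and let $C=\mathcal A(\bar G)$. The optimum of $\bar G$ is at most $\mathrm{OPT}'+\eta$, so
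$$\mathbb E\,\mathrm{cost}_G(C)\le\mathbb E[\alpha(\mathrm{OPT}'+\eta)+\eta+\kappa]\le\alpha\,\mathbb E[\mathrm{OPT}'+\kappa+2\eta]\le(1+O(\varepsilon))\alpha\,\mathrm{OPT}.$$
No query is made if $\gamma\le\varepsilon/100$. Dividing $\varepsilon$ by an absolute constant proves the theorem. $\square$

**Remark A.4** (Unknown $\gamma$). The same approximation is achievable with $O(gn/\varepsilon^2)$ queries without knowing $\gamma$.

In `Freeze`, always use the second branch and omit Step 5. In Step 6, query the sampled pairs in random order and stop once $v$ is marked, which takes $r=O(1/\varepsilon)$ disagreements. The probability bounds in Lemma A.2 still hold. If $d_H(v)>2gk_v$, there are at most $3g\delta_v$ candidate pairs. With sampling probability $q$, each non-disagreement is queried with probability at most $q\,\mathbb E[r/(1+\mathrm{Bin}(\delta_v,q))]\le r/\delta_v$. So $v$ still uses $O(g/\varepsilon)$ queries.

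In `Surrogate`, omit Step 1 and take $Y=E'$. If $F\ne\emptyset$, set $T=Nn/\varepsilon^2$, where $N$ is the number of independent uniform draws from $F$ until an edge has been drawn twice. Since $\nu\le2|E'|$, we have $\mathbb EN\le4g$. Also $\mathbb E[1/N]\le|E'|/|F|$, so Jensen's inequality gives $\mathbb E\,\xi=O(\varepsilon\nu)$.

## B Omitted Proofs of Section 3

### B.1 The Upper Bound in Theorem 3.1

Fix the residual instance and an optimal clustering $C'$ of $G'$. Since $\mathrm{cost}_{G'}(K_0)=m'$, we have $\mathrm{OPT}'\le m'$ and $|C'\triangle K_0|\le2m'$. For $\omega=(C;Z_1,\dots,Z_J)$, write
$$\mathrm{len}(\omega)=\sum_j\frac1j\ln\frac1{\pi_j(Z_j)}.$$

**Lemma B.1.** *Fix $B\ge m'$ with $b>1/\varepsilon$. There is a tuple $\tilde\omega=(\tilde C;\tilde Z_1,\dots,\tilde Z_J)$, determined by the ranks, such that*
$$\mathbb E|\tilde C\triangle C'|\le2\varepsilon B\qquad\text{and}\qquad\mathbb E\,\mathrm{len}(\tilde\omega)=O(n).$$
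*It is a state whenever $|\tilde C\triangle C'|\le B$.*

*Proof.* **Construction.** Let $S$ be a cluster of $C'$ of size $s$. Its *level* is the least $j\ge1$ with $s>b4^{-j}$, which is at most $J$. For $v\in S$, let $N_v=\Gamma'[v]\cap S$. Making $v$ a singleton does not improve $C'$, so $|N_v|>s/2$.

Let $f(v)$ be the vertex of least rank in $N_v$. Say that $v$ *survives* if this rank is at most $\theta$. Obtain $\tilde C$ by making all non-survivors singletons, and let $\tilde Z_j$ consist of its pairs inside clusters of level $j$.

A vertex of $S$ fails to survive with probability at most $(1-\theta)^{s/2}\le2/(\theta s)$, and it then loses fewer than $s$ pairs. Hence $\mathbb E|\tilde C\triangle C'|\le2n/\theta=2\varepsilon B$.

**Pointers.** Let each survivor $v$ point to $f(v)$, which also survives and belongs to $L_v$. Following these pointers leads to a *root*, meaning a vertex $u$ with $f(u)=u$. Let $p$ be the vertex of least rank in $S$.

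For each surviving root $u\ne p$, choose $z\in N_u\cap N_p$. Such a vertex exists because both sets contain more than half of $S$. Then $f(z)=p$, the vertex $z$ survives, and $u\in L_z$. Add an *extra* pointer from $z$ to $u$. The survivors of $S$ now form one component. Thus the pointers of the level-$j$ clusters generate exactly $\tilde Z_j$.

From the definition of $\pi_j$,
$$\ln\frac1{\pi_j(\tilde Z_j)}\le n2^{1-j}+\sum_{\text{level-}j\text{ pointers}}\bigl(j+2\ln(1+\text{index})\bigr). \tag{4}$$

**Expected length.** Let $\delta'_v=|\Gamma'[v]\triangle S|$ and $\ell_v=\ln(1+\delta'_v/s)$. A vertex of $\Gamma'[v]\setminus S$ precedes all of $N_v$ with probability at most $2/s$. So the position $i_v$ of $f(v)$ in the rank order of $\Gamma'[v]$ has mean at most $1+2\delta'_v/s$. By Jensen's inequality, $\mathbb E\ln(1+i_v)\le\ln2+\ell_v$.

An extra pointer from $z$ has index at most $s+\delta'_z$, and
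$$\ln(1+s+\delta'_z)\le s+\sum_{v\in S}\ell_v.$$
The right side does not depend on the ranks. The expected number of roots in $S$ is $\sum_{v\in S}1/|N_v|<2$.

If $S$ has level $j$, then $\ell_v\le j\ln4+\delta'_v/b$. So $S$ contributes $O(\sum_{v\in S}(j+\delta'_v/b))$ to (4) in expectation. Dividing by $j$ and summing gives
$$\mathbb E\,\mathrm{len}(\tilde\omega)=O(n+\mathrm{OPT}'/b)=O(n),$$
because $\mathrm{OPT}'\le B=nb$.

**State conditions.** If $|\tilde C\triangle C'|\le B$, then $|\tilde C\triangle K_0|\le3B$. Since $F\cap K_0=\emptyset$, this also gives $|\tilde Z_1\cap F|\le3B$. For $j\ge2$, clusters of level $j$ have size at most $4b4^{-j}$, so $|\tilde Z_j|\le2B4^{-j}$. Finally, $\pi_j(\tilde Z_j)>0$ by (4). $\square$

**Lemma B.2.** *Fix the outcome of `Prepare`. Then `Learn` is well defined, and for every state $\omega^\circ$ with clustering $C^\circ$, its output $C$ satisfies*
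$$\mathbb E\,\mathrm{cost}_{G'}(C)\le\mathrm{cost}_{G'}(C^\circ)+2\varepsilon m'+2\varepsilon b\,\mathrm{len}(\omega^\circ).$$

*Proof.* The state conditions give $\sum_{e\in F}z_e\le12B\sum_j(3/4)^j\le36B$. Since $|F|\le gB$,
$$\sum_{e\in F}\frac1{w_e}\le\frac{2gB+36B/\varepsilon}{\varepsilon b}\le T.$$
So the selection probabilities sum to at most one.

Let $\mathrm{val}(\omega)=|E'\cap C|-c(\omega)$. Checking each pair shows that $\mathrm{cost}_{G'}(C)=m'-2\,\mathrm{val}(\omega)$. Define the potential
$$\Phi_t=\max_\rho\Bigl\{\Bigl\langle\rho,\sum_{\tau\le t}a_\tau-\tfrac tTc\Bigr\rangle-R(\rho)\Bigr\}.$$
Then $\Phi_0\le0$, and
$$\Phi_t=\max_\rho\{\Psi_t(\rho)+\langle\rho,a_t\rangle\},\qquad\Psi_t(\rho_t)\le\Phi_{t-1}-\langle\rho_t,c\rangle/T. \tag{5}$$

Each $\rho_t^j$ gives positive mass to every value that $Z_j$ takes on states. Otherwise, mixing in a little of the uniform distribution would increase $\Psi_t$, since $x\ln x$ has slope $-\infty$ at zero. So $R$ is differentiable at $\rho_t$, and its Bregman divergence there is $\sum_j\beta_j\mathrm{KL}(\rho^j\|\rho_t^j)$. First-order optimality gives, for all $\rho$,
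$$\Psi_t(\rho)\le\Psi_t(\rho_t)-\sum_j\beta_j\mathrm{KL}(\rho^j\|\rho_t^j).$$

If $a_t=0$, then $\Phi_t=\Psi_t(\rho_t)$. Otherwise some $e\in E'$ was selected, and $a_t=\sum_jw_e\mathbf 1[e\in Z_j]$. Apply the Gibbs inequality $\mathbb E_\mu h-\mathrm{KL}(\mu\|\mu')\le\ln\mathbb E_{\mu'}\exp(h)$ separately at each level. Since $w_e/\beta_j=jy_e$ and $\ln(1+x)\le x$, we obtain
$$\Phi_t-\Psi_t(\rho_t)\le\sum_j\beta_jx_{ej}\bigl(\exp(jy_e)-1\bigr).$$
As $y_e\le1/2$ and $j\exp(j/2)\le3^j$,
$$\frac{\exp(jy_e)-1}{jy_e}\le1+jy_e\exp(j/2)\le1+3^jy_e.$$
The pair $e$ is selected with probability $1/(Tw_e)$. So, conditional on the past,
$$\mathbb E\,\Phi_t-\Psi_t(\rho_t)\le\frac1T\sum_{e\in E'}\Bigl(\sum_jx_{ej}+y_ez_e\Bigr)\le\frac{\mathbb E_{\rho_t}|E'\cap C|+\varepsilon m'}T.$$
Combining this with (5) and summing over $t$ yields
$$\mathbb E\,\Phi_T\le\frac1T\sum_t\mathbb E\langle\rho_t,\mathrm{val}\rangle+\varepsilon m'.$$

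On the other hand, $\mathbb E\,a_t(\omega^\circ)=|E'\cap C^\circ|/T$. Taking $\rho$ to be the point mass at $\omega^\circ$ gives $\mathbb E\,\Phi_T\ge\mathrm{val}(\omega^\circ)-\varepsilon b\,\mathrm{len}(\omega^\circ)$. The two bounds on $\mathbb E\,\Phi_T$ prove the lemma. $\square$

*Proof of the upper bound in Theorem 3.1.* For $\gamma\le1$, apply Theorem 2.1 with $\alpha=1$. For $\gamma\ge1$, run `Freeze`, `Prepare` and `Learn`.

Steps 1, 2 and 3 of `Prepare` use at most $g/\varepsilon$, $gn/\varepsilon$ and $2\theta|F|\le2gn/\varepsilon$ expected queries, respectively. `Learn` uses at most $T$. With Lemma A.2, the total is $O(\gamma n/\varepsilon+n/\varepsilon^2)$.

For the cost, condition on the residual instance. By (1), $\mathbb EB\le3\nu$. Every possible output has cost at most $m'+3B$ on $G'$.

The event $B<m'$ requires both $m'>|F|/g$ and $\hat m<m'/2$. Since $\mathrm{Var}(\hat m)\le\varepsilon m'|F|/g$, it has probability at most $4\varepsilon$. It therefore contributes at most $16\varepsilon m'$ to the expected cost.

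Now fix $B\ge m'$. If $b\le1/\varepsilon$, the output is optimal for $G'$. Otherwise, Lemma B.1 and Markov's inequality show that $\tilde\omega$ fails to be a state with probability at most $2\varepsilon$. This contributes at most $8\varepsilon B$. When $\tilde\omega$ is a state, Lemma B.2 bounds the expected excess over $\mathrm{OPT}'$ by
$$|\tilde C\triangle C'|+2\varepsilon m'+2\varepsilon b\,\mathrm{len}(\tilde\omega).$$
This nonnegative quantity has mean $O(\varepsilon B)$ by Lemma B.1.

Hence $\mathbb E\,\mathrm{cost}_{G'}(C)\le\mathrm{OPT}'+O(\varepsilon\nu)$. Since $\mathrm{cost}_G(C)\le\mathrm{cost}_{G'}(C)+\kappa$, Lemma A.2 gives expected cost $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. $\square$

### B.2 The Lower Bound in Theorem 3.1

Here $\gamma$ and $\varepsilon$ are fixed and $n\to\infty$. In each construction, the weak oracle returns neighborhoods in a fixed graph $H$, and leftover vertices are isolated in both $G$ and $H$.

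We may assume that the algorithm never repeats a query and outputs some clustering on every input. Inputs that violate Assumption 2.1 will have probability exponentially small in $n$. They therefore affect expected costs and query counts by $o(1)$.

We use the following *padding fact*. Make each pair of a set $P$ an edge independently with probability $q\le1/2$. By Hoeffding's inequality and a union bound over at most $n^n$ clusterings, with high probability every clustering $C$ has
$$q|P|+(1-2q)|P\cap C|\pm o(n^2) \tag{6}$$
disagreements in $P$. We fix such a padding and reveal it to the algorithm.

**Lemma B.3.** *Fix $k\ge3$. Give $a$ vertices independent uniform labels in $\{1,\dots,k\}$, and join equal labels. An algorithm making at most $ak/22$ expected pair queries has expected cost at least $(1-o(1))a^2/(4k)$.*

*Proof.* Call a vertex *fresh* if it has been in fewer than $k/4$ queries, all answered negatively. Given the history and all other labels, the label of a fresh vertex is uniform over more than $3k/4$ values. So, given the history, a pair with a fresh endpoint is an edge with probability at most $4/(3k)<1/2$.

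Let $Q$ be the expected number of queries. In expectation, at most $8Q/k$ vertices reach $k/4$ queries, and at most $8Q/(3k)$ lose freshness through a positive answer. Thus at least $a/2$ vertices remain fresh in expectation.

Given the final history, a pair with a fresh endpoint is at least as likely to be a disagreement as to be an edge. The expected cost is therefore at least half the expected total degree of the fresh vertices. With high probability all degrees are $(1\pm o(1))a/k$, which proves the claim. $\square$

**Lemma B.4.** *If $\gamma\ge1$ and $\varepsilon\le1/24$, then $Q(n,\gamma,\varepsilon)=\Omega(\gamma n/\varepsilon)$ for large $n$.*

*Proof.* Let $a=\lfloor n/4\rfloor$ and $k=\lfloor\gamma/(8\varepsilon)\rfloor\ge3$. Place the graph of Lemma B.3 on a set $X$ of size $a$. Join $X$ to an independent set of size $3a$ by a padding of density $1/(2\gamma)$. We may fix the padding so that it satisfies (6), has $M=(1+o(1))3a^2/(2\gamma)$ edges, and gives each vertex of $X$ at least $a/\gamma$ neighbors.

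Let $H$ consist of the padding and all pairs inside $X$. Assumption 2.1 holds for every labeling. Clustering $X$ by label and leaving the other vertices as singletons shows that $\mathrm{OPT}\le M$.

By (6), every clustering pays at least $M-o(a^2)$ between the two sets. With at most $ak/22$ expected queries, Lemma B.3 gives total expected cost at least
$$M+2\varepsilon a^2/\gamma-o(a^2)>(1+\varepsilon)M.\qquad\square$$

**Lemma B.5.** *If $\varepsilon\le\bar\gamma/24$, then $Q(n,\gamma,\varepsilon)=\Omega(\bar\gamma n/\varepsilon^2)$ for large $n$.*

*Proof.* Let $p=\bar\gamma/4$ and $\delta=2\varepsilon\le p/3$. Take disjoint sets $A_+,A_-,X$ of size $a=\lfloor n/3\rfloor$. The graph $H$ consists of cliques on $A_+$ and $A_-$, a padding of density $1/2$ inside $X$, and all pairs from $X$ to $A_+\cup A_-$.

Give each $v\in X$ an independent uniform sign $\sigma_v$. Obtain $G$ from $H$ by independently deleting each pair from $v$ to $A_{\sigma_v}$ with probability $p-\delta$, and each pair from $v$ to $A_{-\sigma_v}$ with probability $p+\delta$. Except with exponentially small probability, every vertex loses at most a $\bar\gamma/2$ fraction of its $H$-edges. Assumption 2.1 then holds.

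By (6), every clustering pays $a^2/4\pm o(a^2)$ inside $X$. Placing each $v$ with $A_{\sigma_v}$ shows that
$$\mathbb E\,\mathrm{OPT}\le(5/4-2\delta+o(1))a^2.$$

Suppose an algorithm makes $Q\le pa/(16\delta^2)$ expected queries. Let $\mathcal T$ be its transcript, including its coins, and let $s_v=\mathbb E[\sigma_v\mid\mathcal T]$. Each query reveals at most
$$\max_\pm\mathrm{KL}\bigl(\mathrm{Ber}(p\pm\delta)\,\|\,\mathrm{Ber}(p)\bigr)\le\frac{\delta^2}{p(1-p)}\le\frac{2\delta^2}p$$
nats about $\sigma$. Pinsker's inequality, independence of the signs, and the chain rule give
$$\tfrac12\sum_v\mathbb Es_v^2\le\sum_vI(\sigma_v;\mathcal T)\le I(\sigma;\mathcal T)\le2Q\delta^2/p\le a/8.$$
By Cauchy–Schwarz, $\sum_v\mathbb E|s_v|\le a/2$.

First imagine that every pair from $X$ to $A_+\cup A_-$ had conditional edge probability exactly $1-p$. Then each triple $(u,v,u')\in A_+\times X\times A_-$ would have expected cost at least 1 under any clustering. Indeed, either $u$ and $u'$ are together, or one of $uv,u'v$ is cut at cost $1-p$ while the other costs at least $p$. Each pair lies in $a$ triples, so the pairs between the three sets would cost at least $a^2$.

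In fact, an unqueried pair from $v$ to $A_\pm$ has conditional edge probability $1-p\pm\delta s_v$. Accounting for these deviations and for the queried pairs lowers the expected cost by at most $Q+2a\delta\sum_v\mathbb E|s_v|\le(\delta+o(1))a^2$.

The total expected cost is thus at least $(5/4-\delta-o(1))a^2$. Since $5\varepsilon/4<\delta$, this exceeds $(1+\varepsilon)\mathbb E\,\mathrm{OPT}$ by a positive multiple of $a^2$. $\square$

For $\gamma\ge1$, Lemmas B.4 and B.5 give the two terms of Theorem 3.1. For $\gamma<1$, the term from Lemma B.5 dominates. This completes the proof of the theorem.

### B.3 Proof of Theorem 3.2

**Below the threshold.** Among all graphs $G_1$ for which the given weak signal satisfies Assumption 2.1, and all clusterings $C_1$, choose a pair minimizing $\mathrm{cost}_{G_1}(C_1)$. Output $C_1$. Since $G$ is a candidate, $\mathrm{cost}_{G_1}(C_1)\le\mathrm{OPT}$.

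Put $G_2=G$ and $C_2=C^*$. For each $v$, define
$$\delta_v=\sum_{i=1}^2|\Gamma_{G_i}[v]\triangle C_i(v)|,\qquad r_v=|C_1(v)\cup C_2(v)|,\qquad s_v=\min_i|C_i(v)|.$$
Then $\sum_v\delta_v\le4\,\mathrm{OPT}$. For both $i$, the set $W[v]$ contains $\Gamma_{G_i}[v]$ and is at most $g$ times larger. Hence
$$r_v\le|W[v]|+\delta_v\le g(s_v+\delta_v)+\delta_v\le gs_v+\tfrac52\delta_v.$$

Call $v$ *minor* if $|C_1(v)\cap C_2(v)|\le|C_i(v)|/2$ for some $i$. A minor vertex has $r_v\ge\frac32s_v$, and therefore $r_v\le7.5\,\delta_v/(1-2\gamma)$.

Every pair in $C_1\triangle C_2$ has a minor endpoint, because its endpoints lie in disjoint pieces of one cluster. Thus
$$|C_1\triangle C_2|\le\sum_{v\text{ minor}}r_v\le\frac{30\,\mathrm{OPT}}{1-2\gamma}.$$
The ratio follows from $\mathrm{cost}_G(C_1)\le\mathrm{OPT}+|C_1\triangle C_2|$.

**Above the threshold.** Let $h=\lceil\gamma/(2\gamma-1)\rceil$. A gadget consists of four groups of $h$ vertices arranged in a $2\times2$ grid. In $H$, two vertices are adjacent if they share a row or a column. In $G$, either the two rows or the two columns form disjoint cliques. Both choices satisfy Assumption 2.1, since $3h-1\le(1+\gamma)(2h-1)$.

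Take $\lfloor n/(4h)\rfloor$ gadgets with independent uniform choices. Then $\mathrm{OPT}=0$, so an algorithm with a finite expected ratio must recover every choice with probability one. It must therefore query every gadget.

For $1\le\gamma<3$, we have $h=1$, and this bound is $\Omega(\gamma n)$. For $\gamma\ge3$, use Lemma B.3 with $a=n$, $k=\lfloor\gamma\rfloor$ and $H$ complete. Assumption 2.1 holds except with exponentially small probability, and $\mathrm{OPT}=0$. So $\Omega(nk)=\Omega(\gamma n)$ queries are necessary. $\square$
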